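# A short proof of the large-sample theory for Gaussian seasonal long-memory aggregate time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Tsai derived the limiting spectral density of temporal aggregates of a seasonal long-memory process. Their main inferential theorem states that, for Gaussian data from the limiting model, the Whittle estimator is consistent and asymptotically normal, even when the differencing orders are unknown. We give a short, self-contained proof. The setting is theirs: a compact parameter space, bounded differencing orders and non-negative memory exponents. We make explicit three requirements that the statement needs, namely identifiability, a nonsingular information matrix, and omission of Fourier frequencies that fall on a pole. One estimate of a Fejér integral reduces weighted periodogram sums to sums of independent exponential variables. One projection then disposes of all wrong parameter values, including wrong differencing orders. The proof permits slower growth of the truncation parameter than was originally required. We also include a derivation of the limiting spectral density.

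*Keywords:* asymptotic normality; Bartlett approximation; consistency; differencing order; temporal aggregation; Whittle likelihood

## 1. Introduction

Many time series are recorded as totals over blocks of time. Summing over long blocks washes out short-range dependence but retains long memory; see Tsai and Chan [17], and Tsai [16] for estimation of the resulting limiting model. Chan and Tsai [4] extended this theory to seasonal periods that are multiples of the block length. Their limiting spectral density has several poles and contains an infinite series. They estimate its parameters, together with the integer orders of regular and seasonal differencing, from a Whittle likelihood in which the series is truncated. Their Theorem 2 asserts consistency and asymptotic normality of this estimator. Its proof is deferred to a separate manuscript, which we have not seen, so our comparisons are with the following treatments of Whittle estimation.

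Fox and Taqqu [6] obtained asymptotic normality under long memory from a central limit theorem for Toeplitz quadratic forms. Hosoya [10] developed the quasi-likelihood theory to which [4] refers, and Giraitis, Hidalgo and Robinson [7] allowed a pole at an unknown frequency. A more direct route is the Bartlett approximation, which compares the periodogram with that of a white noise; see Hannan [9] and Robinson [14]. Giraitis and Koul [8] gave a sharp version for a singularity at the origin. It rests on bounds, extending those of Robinson [13], for the covariances of Fourier transforms at every pair of frequencies. Ben Hariz, Bui and Esstafa [2] recently treated Gaussian integrated periodograms, again with a singularity at the origin. They reduce error terms to a Fejér integral by Bessel's inequality, and conclude with a Schur test and the fourth moment theorem.

An unknown differencing order is a separate difficulty. Velasco and Robinson [18] handled nonstationarity by tapering. Shao [15] used the boundary terms of the discrete Fourier transform, following Phillips [12] and Abadir, Distaso and Giraitis [1]. The consistency arguments in this line of work divide the parameter space into regions according to the memory parameter.

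We prove the theorem of [4], for an identifiable Gaussian model and with the conventions of Section 4, by making two simplifications. First, a pointwise inequality for the ratio of two values of the spectral density bounds a single Fejér integral, for all poles at once. This bound alone yields the Bartlett approximation. We need no pairwise covariance estimates, no Toeplitz traces and no limit theorem for dependent variables. The reduction to a Fejér integral is a discrete counterpart of Lemmas 5.6 and 5.7 of [2]. Second, the boundary terms caused by a wrong differencing order lie in a non-random space of bounded dimension, so they can be projected out without being estimated. Under-differencing, over-differencing and wrong continuous parameters are then excluded by the same inequality. The remaining steps are the classical arguments of Wald [19] and Cramér [5].

Section 2 fixes the model, and Section 3 describes its aggregates. The estimator and the main theorem appear in Section 4, and Section 5 contains closing comments. The Appendix contains all proofs.

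## 2. Seasonal fractionally integrated models

Let $B$ be the backward shift and let $1<s_1<\dots<s_c$ be integers. Let $R=(r,R_1,\dots,R_c)$ be a vector of non-negative integers. We consider a series $\{Y_t\}$ such that
$$W_t=(1-B)^r\prod_{l=1}^c(1-B^{s_l})^{R_l}Y_t$$
is a stationary seasonal autoregressive fractionally integrated moving-average (SARFIMA) process. Its spectral density is
$$g(\lambda)\Big|2\sin\frac\lambda2\Big|^{-2d}\prod_{l=1}^c\Big|2\sin\frac{s_l\lambda}2\Big|^{-2D_l}\Big|\frac{\Theta_l(e^{is_l\lambda})}{\Phi_l(e^{is_l\lambda})}\Big|^2. \tag{1}$$
Here $g$ is the spectral density of a causal, invertible ARMA process, so it is continuous and positive. The real polynomials $\Phi_l,\Theta_l$ have constant term 1 and no zeros in the closed unit disc. As in [4],
$$0\le D_l<\tfrac12\quad(1\le l\le c),\qquad 0\le d+D_1+\dots+D_c<\tfrac12. \tag{2}$$

## 3. Aggregates and their limiting spectral density

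Let $s_l=mz_l$ with fixed integers $1\le z_1<\dots<z_c$, and let $X^m_t=\sum_{k=m(t-1)+1}^{mt}Y_k$. Put $a=2r+2d+2$ and
$$\Delta_R(y)=(1-y)^r\prod_{l=1}^c(1-y^{z_l})^{R_l},\qquad S_a(\omega)=\sum_{k\in\mathbb Z}|\omega+2k\pi|^{-a},$$
$$A(\omega)=\Big|\sin\frac\omega2\Big|^{2r+2}\prod_{l=1}^c\Big|\sin\frac{z_l\omega}2\Big|^{-2D_l}\Big|\frac{\Theta_l(e^{iz_l\omega})}{\Phi_l(e^{iz_l\omega})}\Big|^2 .$$

**Theorem 1** (Chan and Tsai [4]). *Let $\{Y_t\}$ be as in Section 2.*

*(a) For $-\pi<\omega\le\pi$, the spectral density of $\{\Delta_R(B)X^m_t\}$ is*
$$f^{(m)}(\omega)=\frac{4^{\,r+1-\sum_l D_l}}{m}A(\omega)\sum_{k:\,-m\pi<\omega+2k\pi\le m\pi}\Big|2\sin\frac{\omega+2k\pi}{2m}\Big|^{-a}g\Big(\frac{\omega+2k\pi}m\Big).$$

*(b) If $a>1$, then $f^*=AS_a$ is integrable. As $m\to\infty$, $f^{(m)}/\int f^{(m)}$ converges to $f^*/\int f^*$, pointwise off the poles and in $L^1(-\pi,\pi)$.*

**Remark 1.** The series $S_a$ converges exactly when $a>1$, so this condition is part of the definition of the limiting model. For $c=1$ it follows from (2).

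## 4. The spectral maximum likelihood estimator and its limit theory

Let $\theta$ consist of $d$, the $D_l$, the coefficients of the $\Phi_l$ and $\Theta_l$, and a scale $\sigma^2>0$. The periods $z_l$ are known. If $z_1=1$, we follow [4] in setting $D_1=0$, and we remove it from $\theta$. The limiting model has spectral density
$$f(\omega;\theta,R)=\sigma^2A(\omega)S_a(\omega).$$
The parameter space $\mathcal P$ is a compact set of pairs $(\theta,R)$, with $R\in\{0,\dots,K\}^{c+1}$, on which (2), the conditions on the zeros and $a>1$ hold. This includes the product spaces used in [4].

For computation, $f$ is replaced by $\tilde f=\sigma^2Ah$, where
$$h(\omega)=\sum_{|k|\le M}|\omega+2k\pi|^{-a}+\frac{(2\pi M-\omega)^{1-a}+(2\pi M+\omega)^{1-a}}{2\pi(a-1)} .$$

We observe $X_{1-\delta},\dots,X_N$, where $\delta$ bounds the degree of $\Delta_R$ on $\mathcal P$. Put $U_t(R)=\Delta_R(B)X_t$ and $\omega_j=2\pi j/N$, and let
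$$J_j(R)=(2\pi N)^{-1/2}\sum_{t=1}^NU_t(R)e^{it\omega_j}.$$
The possible poles form the finite set $\mathcal S\subset\mathbb R/2\pi\mathbb Z$ consisting of $0$ and all points $2\pi k/z_l$. Every sum over $j$ runs over the indices with $0<\omega_j<\pi$ and $\omega_j\notin\mathcal S$. There are $n\sim N/2$ of these. The estimator $(\hat\theta,\hat R)$ is any measurable minimizer over $\mathcal P$ of
$$\sum_j\Big\{\log\tilde f(\omega_j;\theta,R)+\frac{|J_j(R)|^2}{\tilde f(\omega_j;\theta,R)}\Big\}. \tag{3}$$

Let $(\theta_0,R_0)\in\mathcal P$ be the true value, and write $f_0,\Delta_0,r_0,d_0,a_0$ for the corresponding quantities. We call it *identifiable* if no other point of $\mathcal P$ has both $\Delta_R=\Delta_0$ and $f=f_0$. Derivatives in $\theta$ are denoted by $\partial$.

**Theorem 2.** *Suppose that $U_1(R_0),\dots,U_N(R_0)$ are sampled from a stationary Gaussian process with spectral density $f_0$. Suppose also that $(\theta_0,R_0)$ is identifiable and that $M\to\infty$ as $N\to\infty$.*

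*(a) Then $P(\hat R=R_0)\to1$, and $\hat\theta\to\theta_0$ in probability.*

*(b) Suppose in addition that $(\theta,R_0)\in\mathcal P$ for all $\theta$ near $\theta_0$, that*
$$\Gamma=\frac1{4\pi}\int_{-\pi}^{\pi}\partial\log f(\omega;\theta_0,R_0)\,\{\partial\log f(\omega;\theta_0,R_0)\}'\,d\omega$$
*is nonsingular, and that*
$$\sqrt N\,M^{-2r_0-2d_0-2}\log M\to0. \tag{4}$$
*Then $\sqrt N(\hat\theta-\theta_0)$ converges in distribution to $\mathcal N(0,\Gamma^{-1})$.*

**Remark 2.** Condition (4) is weaker than the condition $\sqrt NM^{-2r_0-2d_0-1}\to0$ of [4]. Nothing is assumed about the initial values $X_{1-\delta},\dots,X_0$, so the theorem also covers the formulation of [4] that conditions on them.

**Remark 3.** Three requirements are spelled out here that are not listed in Theorem 2 of [4]. That statement needs each of them.

(i) If $\omega_j\in\mathcal S$, the corresponding term of (3) is infinite at an interior $\theta_0$, so it must be left out. The number of such terms is bounded. There are none if $\gcd(N,z_l)\le2$ for every $l$.

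(ii) Identifiability is treated in [4] as a property of the model. Two points with the same $\Delta_R$ and $f$ give the same law for the data, so no estimator is consistent at both. The conditions on the zeros do not rule this out. For example, take $z_1=2$, $z_2=4$, $\Phi_1(y)=1-\beta_1y^2$ and $\Phi_2(y)=1-\beta_2y$, and exchange $\beta_1$ and $\beta_2$.

(iii) Nonsingularity of $\Gamma$ is presupposed by the limiting covariance $\Gamma^{-1}$.

## 5. Concluding remarks

Under the assumptions of Theorem 2, the serial dependence of the data is controlled entirely by Lemma 2 below. The unknown differencing orders require only the projection in Lemma 4. The proof uses Gaussianity and the non-negativity of the memory exponents, both of which are assumed in [4]. It therefore does not replace the results of [8] and [15] for non-Gaussian or negative-memory series, nor the convergence rates of [2].

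## Appendix: Proofs

Besides elementary analysis and probability, we use the spectral representation of a stationary process (Brockwell and Davis [3], Chapter 4), Lyapunov's central limit theorem, and the formula of Isserlis [11]. The last states that centred jointly Gaussian variables satisfy
$$\operatorname{Cov}(Z_1Z_2,Z_3Z_4)=E(Z_1Z_3)E(Z_2Z_4)+E(Z_1Z_4)E(Z_2Z_3).$$
Constants $C$ do not depend on $m$, $M$, $N$ or the frequency.

### A.1. Proof of Theorem 1

Since $1-B^m=(1-B)(1+B+\dots+B^{m-1})$, the differenced aggregates are the values of $(1+B+\dots+B^{m-1})^{r+1}W_t$ at multiples of $m$. The filter multiplies (1) by $|\sin(m\lambda/2)/\sin(\lambda/2)|^{2r+2}$. Sampling at multiples of $m$ averages the result over the $m$ points $\lambda=(\omega+2k\pi)/m$ in $(-\pi,\pi]$. This gives (a).

For (b), note that $2|u|/\pi\le|2m\sin(u/2m)|\le|u|$ when $|u|\le m\pi$. Hence
$$C^{-1}f^*\le m^{1-a}f^{(m)}\le Cf^*.$$
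For the lower bound, keep the term $k=0$ and use $S_a(\omega)\le C|\omega|^{-a}$. As $f^{(m)}$ is integrable, so is $f^*$. Dominated convergence in $k$ gives $m^{1-a}f^{(m)}\to4^{\,r+1-\sum_lD_l}g(0)f^*$ off the poles. Dominated convergence in $\omega$ gives the same limit in $L^1$. Normalizing proves (b). ∎

### A.2. Elementary properties of the model

Let $\rho(\omega)$ be the distance on the circle from $\omega$ to $\mathcal S$, and put $\Lambda=1+|\log\rho|$. For a function $b$, write $b_j=b(\omega_j)$ and $\langle b\rangle=\pi^{-1}\int_0^\pi b$.

If $b$ is continuous off $\mathcal S$ and $|b|\le C\rho^{-\gamma}$ with $0\le\gamma<1$, then
$$n^{-1}\sum_jb_j\to\langle b\rangle. \tag{5}$$
Indeed, $\rho_j\ge2\pi/(Nz_c)$, so the $k$th retained frequency on either side of a pole is at distance at least $k/(CN)$ from it. The terms with $\rho_j<\eta$ therefore contribute at most $C\eta^{1-\gamma}$, and the others form an ordinary Riemann sum.

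Using $|2\sin(z\omega/2)|=\prod_{\nu:\,e^{iz\nu}=1}|e^{i\omega}-e^{i\nu}|$, we can write
$$f(\omega;\theta,R)=G(\omega;\theta,R)\prod_{\nu\in\mathcal S}|e^{i\omega}-e^{i\nu}|^{-2\kappa_\nu}. \tag{6}$$
Here $\kappa_0=d+\sum_lD_l$, and $\kappa_\nu=\sum_{l:\,e^{iz_l\nu}=1}D_l$ for $\nu\ne0$. All these exponents are non-negative by (2). The remaining factor is $G=\sigma^24^{\kappa_0}H_a\prod_l|\Theta_l(e^{iz_l\omega})/\Phi_l(e^{iz_l\omega})|^2$, where
$$H_a(\omega)=\Big|\sin\frac\omega2\Big|^aS_a(\omega)=\Big(\frac{\sin(\omega/2)}{\omega}\Big)^a+\Big|\sin\frac\omega2\Big|^a\sum_{k\ne0}|\omega+2k\pi|^{-a},\qquad|\omega|\le\pi.$$
The function $H_a$ is even and at least $\pi^{-a}$. Since $a>1$, it is Lipschitz in $\omega$, and it is jointly continuous in $(\omega,a)$ together with all its derivatives in $a$. Thus $G$ is positive and Lipschitz on the circle, and $\log G$ and its $\theta$-derivatives are jointly continuous.

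**Lemma 1.** *For large $M$ and $0\le p\le3$, uniformly on $\mathcal P$ and in $\omega\in[-\pi,\pi]\setminus\mathcal S$,*
$$|\partial^p\log f|\le C\Lambda,\qquad|\partial^p\log(\tilde f/f)|\le CM^{-a}(\log M)^p. \tag{7}$$
*Given $\epsilon>0$, every $(\theta_1,R)\in\mathcal P$ has a neighbourhood in $\mathcal P$ on which, for all large $M$,*
$$|\log\tilde f(\omega;\theta,R)-\log f(\omega;\theta_1,R)|\le\epsilon\Lambda(\omega). \tag{8}$$

*Proof.* The first bound follows from (6), because the $\kappa_\nu$ are linear in $\theta$.

Let $\varphi(t)=(2\pi t+\omega)^{-a}+(2\pi t-\omega)^{-a}$. Then $h-S_a=\sum_{k>M}\int_{k-1}^k\{\varphi(t)-\varphi(k)\}\,dt$. Since $a$ ranges over a compact subset of $(1,\infty)$,
$$|\partial_a^p(h-S_a)|\le\int_M^\infty|\partial_t\partial_a^p\varphi|\,dt\le CM^{-a}(\log M)^p .$$
Now $\tilde f/f=1+(h-S_a)/S_a$, and $1/S_a=|\sin(\omega/2)|^a/H_a$ is bounded together with its derivatives in $a$. This gives the second bound.

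Finally, (8) follows from the second bound with $p=0$, from (6), and from the uniform continuity of $\log G$. ∎

### A.3. Comparison with white noise

Let $\chi_N(u)=(2\pi N)^{-1/2}\sum_{t=1}^Ne^{itu}$. The Fejér kernel $F_N=|\chi_N|^2$ satisfies $F_N(u)\le CN(1+N|u|)^{-2}$ for $|u|\le\pi$.

**Lemma 2.** *We have*
$$\mathcal E_N:=\sum_j\int_{-\pi}^\pi F_N(\omega_j-\lambda)\Big|\frac{f_0(\lambda)}{f_0(\omega_j)}-1\Big|\,d\lambda=O(N^{1/8}).$$

*Proof.* As a spectral density, $f_0$ is integrable, so its exponents satisfy $0\le2\kappa_\nu<1$. Fix $\alpha\in[7/8,1)$ with $\alpha\ge2\kappa_\nu$ for all $\nu$.

Let $\lambda,\omega\notin\mathcal S$ be at distance $u$ on the circle. By the triangle inequality,
$$\Big|\frac{e^{i\omega}-e^{i\nu}}{e^{i\lambda}-e^{i\nu}}\Big|^{2\kappa_\nu}\le\Big(1+\frac u{|e^{i\lambda}-e^{i\nu}|}\Big)^{\alpha}\le1+\frac{u^\alpha}{|e^{i\lambda}-e^{i\nu}|^\alpha}.$$
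For a pole nearest to $\lambda$, this is at most $1+Cu^\alpha\rho(\lambda)^{-\alpha}$. For each other pole it is at most $1+Cu^\alpha$, and so is $G(\lambda)/G(\omega)$.

Multiplying these bounds shows that $t=f_0(\lambda)/f_0(\omega)$ satisfies $t-1\le Cu^\alpha\rho(\lambda)^{-\alpha}$. Exchange $\lambda$ and $\omega$ and use $1-t\le t^{-1}-1$ to obtain
$$\Big|\frac{f_0(\lambda)}{f_0(\omega)}-1\Big|\le Cu^\alpha\{\rho(\lambda)^{-\alpha}+\rho(\omega)^{-\alpha}\}. \tag{9}$$

Next, $u^\alpha F_N(u)\le CN^{1-\alpha}(1+Nu)^{\alpha-2}$, and $\alpha-2<-1$. So this function has integral $O(N^{-\alpha})$, and its sum over any grid of spacing $2\pi/N$ is uniformly $O(N^{1-\alpha})$. By (9) and (5),
$$\mathcal E_N\le CN^{1-\alpha}\int_{-\pi}^\pi\rho^{-\alpha}+CN^{-\alpha}\sum_j\rho_j^{-\alpha}\le CN^{1-\alpha}.\qquad∎$$

Write the spectral representation of the true process as
$$U_t(R_0)=\mu+\int_{-\pi}^\pi e^{-it\lambda}f_0(\lambda)^{1/2}\,dZ(\lambda),\qquad E|dZ(\lambda)|^2=d\lambda.$$
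Since $f_0$ is even and positive, $\int e^{-it\lambda}dZ(\lambda)$ is a real white noise of variance $2\pi$, jointly Gaussian with $\{U_t(R_0)\}$. The mean $\mu$ does not affect $J_j(R_0)$. Define
$$x_j=\frac{J_j(R_0)}{f_0(\omega_j)^{1/2}},\qquad\zeta_j=\int\chi_N(\omega_j-\lambda)\,dZ(\lambda),\qquad e_j=x_j-\zeta_j.$$
The $\zeta_j$ are the Fourier transforms of the white noise. By orthogonality of the sines and cosines, their real and imaginary parts are $2n$ independent $\mathcal N(0,\frac12)$ variables. In particular, the $|\zeta_j|^2$ are independent standard exponential variables.

With $t=f_0(\lambda)/f_0(\omega_j)$, we have $e_j=\int\chi_N(\omega_j-\lambda)(\sqrt t-1)\,dZ(\lambda)$. Both $(\sqrt t-1)^2$ and $|\sqrt t-1|$ are at most $|t-1|$. Therefore
$$\sum_jE|e_j|^2\le\mathcal E_N,\qquad\sum_j|E(\bar\zeta_je_j)|\le\mathcal E_N. \tag{10}$$

**Lemma 3.** *Let $b$ be real and continuous off $\mathcal S$, with $|b|\le C\rho^{-1/4}$. Then*
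$$n^{-1/2}\sum_jb_j(|x_j|^2-1)\xrightarrow{d}\mathcal N(0,\langle b^2\rangle),\qquad n^{-1}\sum_jb_j|x_j|^2\xrightarrow{p}\langle b\rangle.$$

*Proof.* The second assertion follows from the first and (5).

Let $\beta=\max_j|b_j|=O(N^{1/4})$. By (5), $n^{-1}\sum_jb_j^2\to\langle b^2\rangle$, and so $n^{-3/2}\sum_j|b_j|^3=O(\beta n^{-1/2})\to0$. Lyapunov's theorem gives the first assertion with $\zeta_j$ in place of $x_j$. The error made in this replacement is
$$\sum_jb_j(|x_j|^2-|\zeta_j|^2)=\sum_jb_j|e_j|^2+2T,\qquad T=\operatorname{Re}\sum_j\bar\zeta_jb_je_j. \tag{11}$$
By (10), the first term on the right has $L^1$ norm at most $\beta\mathcal E_N$, and $|ET|\le\beta\mathcal E_N$.

Write $T=\sum_{k=1}^{2n}P_kQ_k$, where the $P_k$ list the real and imaginary parts of the $\zeta_j$, and the $Q_k$ list those of the $b_je_j$. The variables $\sqrt2P_k$ are orthonormal, so Bessel's inequality gives $\sum_k\{E(P_kQ_l)\}^2\le\frac12EQ_l^2$. By Isserlis' formula and the Cauchy–Schwarz inequality,
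$$\operatorname{Var}T=\tfrac12\sum_kEQ_k^2+\sum_{k,l}E(P_kQ_l)E(P_lQ_k)\le\tfrac12\sum_kEQ_k^2+\sum_{k,l}\{E(P_kQ_l)\}^2\le\sum_kEQ_k^2\le\beta^2\mathcal E_N .$$
Thus (11) has $L^1$ norm at most $\beta(3\mathcal E_N+2\mathcal E_N^{1/2})=O(N^{3/8})$, which is $o(\sqrt n)$. ∎

**Lemma 4.** *Let $w\ge0$ be bounded and continuous off $\mathcal S$. Let $V_N\subset\mathbb C^n$ be non-random complex subspaces of dimension at most $\delta$. Then*
$$\inf_{v\in V_N}n^{-1}\sum_jw_j|x_j+v_j|^2\xrightarrow{p}\langle w\rangle.$$

*Proof.* Let $\sqrt w$ act by coordinatewise multiplication, and let $\Pi$ be the orthogonal projection onto $\sqrt wV_N$. The infimum equals $n^{-1}\|\sqrt wx\|^2-n^{-1}\|\Pi\sqrt wx\|^2$. The first term tends to $\langle w\rangle$ by Lemma 3. The vector $\zeta$ has identity covariance and $\operatorname{tr}\Pi\le\delta$, so (10) gives
$$E\|\Pi\sqrt wx\|^2\le2E\|\Pi\sqrt w\zeta\|^2+2E\|\sqrt we\|^2\le2(\delta+\mathcal E_N)\sup w=o(n).\qquad∎$$

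### A.4. Proof of Theorem 2(a)

Minimizing (3) is the same as minimizing
$$L_N(\theta,R)=\frac1n\sum_j\Big\{\log\frac{\tilde f(\omega_j;\theta,R)}{f_0(\omega_j)}+\frac{|J_j(R)|^2}{\tilde f(\omega_j;\theta,R)}\Big\}.$$
By (7) and Lemma 3, $L_N(\theta_0,R_0)\to1$ in probability.

Fix any other point $(\theta_1,R)\in\mathcal P$. We shall find a neighbourhood $O$ of it and a constant $\tau>1$ such that
$$\inf_OL_N\ge\tau+o_p(1). \tag{12}$$
This suffices, because finitely many such neighbourhoods cover the complement in $\mathcal P$ of any open neighbourhood of $(\theta_0,R_0)$. Put $f_1=f(\cdot\,;\theta_1,R)$ and
$$q(\omega)=\Big|\frac{\Delta_R(e^{i\omega})}{\Delta_0(e^{i\omega})}\Big|^2\frac{f_0(\omega)}{f_1(\omega)}.$$

*Step 1: $q$ is not identically 1.* By (6), $f/|\Delta_R|^2$ has a singularity of exact order $2\sum_{k:\,z_l\mid z_k}(R_k+D_k)$ at $2\pi/z_l$ when $z_l>1$. At zero the order is $2(r+\sum_lR_l+\kappa_0)$.

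Taking $l=c,c-1,\dots$ in turn, these orders determine $R_l+D_l$ whenever $z_l>1$. By (2), taking integer parts gives these $R_l$, and the order at zero gives $r+\sum_lR_l$. So the orders determine $\Delta_R$. If $q\equiv1$, it follows that $\Delta_R=\Delta_0$ and then $f_1=f_0$, contrary to identifiability.

*Step 2: the boundary terms.* Let $N>\delta$ and consider the polynomial
$$\Delta_0(y)\sum_{t=1}^NU_t(R)y^t-\Delta_R(y)\sum_{t=1}^NU_t(R_0)y^t .$$
For $\delta<t\le N$, its coefficient of $y^t$ is $\Delta_0(B)\Delta_R(B)X_t-\Delta_R(B)\Delta_0(B)X_t=0$. Only the powers $1,\dots,\delta$ and $N+1,\dots,N+\delta$ remain.

At the points $y_j=e^{i\omega_j}$ we have $y_j^N=1$. There the polynomial therefore agrees with one linear combination of $y,\dots,y^\delta$. Neither $\Delta_0$ nor $\Delta_R$ vanishes at any $y_j$, so
$$\frac{|J_j(R)|^2}{f_1(\omega_j)}=q_j|x_j+v_j|^2 \tag{13}$$
for some random vector $v$ in the non-random space
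$$V_N=\operatorname{span}\Big\{\Big(\frac{y_j^k}{\Delta_R(y_j)f_0(\omega_j)^{1/2}}\Big)_j:\ 1\le k\le\delta\Big\}.$$

*Step 3: the lower bound.* Given $\epsilon>0$, let $O$ be a neighbourhood on which (8) holds, and put $w_\epsilon=\min(qe^{-\epsilon\Lambda},1/\epsilon)$. By (8) and (13), for large $N$,
$$\inf_OL_N\ge\frac1n\sum_j\Big\{\log\frac{f_1(\omega_j)}{f_0(\omega_j)}-\epsilon\Lambda_j\Big\}+\inf_{v\in V_N}\frac1n\sum_jw_\epsilon(\omega_j)|x_j+v_j|^2 .$$
Since $\int_0^\pi\log|1-e^{iz\omega}|\,d\omega=0$ for every integer $z\ge1$, we have $\langle\log(f_1/f_0)\rangle=-\langle\log q\rangle$. By (5) and Lemma 4, the right side converges in probability to
$$\tau_\epsilon=\langle w_\epsilon-\log q-\epsilon\Lambda\rangle.$$
As $\epsilon\downarrow0$, monotone convergence gives $\tau_\epsilon\uparrow\langle q-\log q\rangle$, which may be infinite. This limit exceeds 1, because $t-\log t>1$ for $t\ne1$, and $q$ is even, continuous off $\mathcal S$ and not identically 1. A sufficiently small $\epsilon$ gives (12). ∎

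### A.5. Proof of Theorem 2(b)

Fix $R=R_0$. Take an open ball $O$ about $\theta_0$, inside the parameter space, on which (8) holds with $\theta_1=\theta_0$ and $\epsilon=1/8$. With $\psi=\log(\tilde f/f_0)$,
$$L_N(\theta)=n^{-1}\sum_j\{\psi_j+|x_j|^2e^{-\psi_j}\}.$$
On $O$ we have $e^{-\psi}\le C\rho^{-1/8}$. By (7), the first three derivatives of $\psi$ are $O(\Lambda)$. Since $\Lambda^3\le C\rho^{-1/8}$, (5) and Lemma 3 give
$$\sup_O|\partial^3L_N|\le\frac Cn\sum_j\rho_j^{-1/4}(1+|x_j|^2)=O_p(1). \tag{14}$$

Let $s=\partial\log f$ and $\dot s=\partial^2\log f$, both evaluated at $\theta_0$. At that point (7) gives, uniformly in $\omega$,
$$\psi=O(M^{-a_0}),\qquad\partial\psi=s+O(M^{-a_0}\log M),\qquad\partial^2\psi=\dot s+o(1).$$
Differentiate $L_N$ and bound the error terms by the average in (14). This gives
$$\sqrt n\,\partial L_N(\theta_0)=-n^{-1/2}\sum_js_j(|x_j|^2-1)+O_p(\sqrt N\,M^{-a_0}\log M),$$
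$$\partial^2L_N(\theta_0)=n^{-1}\sum_j\{s_js_j'|x_j|^2-\dot s_j(|x_j|^2-1)\}+o_p(1).$$
The entries of $s$, $\dot s$ and $ss'$ are $O(\Lambda^2)$, so Lemma 3 applies to them. Also $\langle ss'\rangle=2\Gamma$, since $s$ is even. By (4) and the Cramér–Wold device,
$$\sqrt n\,\partial L_N(\theta_0)\xrightarrow{d}\mathcal N(0,2\Gamma),\qquad\partial^2L_N(\theta_0)\xrightarrow{p}2\Gamma.$$

By part (a), with probability tending to one we have $\hat R=R_0$ and $\hat\theta\in O$, and hence $\partial L_N(\hat\theta)=0$. Taylor's formula, (14) and consistency give
$$0=\partial L_N(\theta_0)+\{2\Gamma+o_p(1)\}(\hat\theta-\theta_0).$$
Thus $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $\mathcal N(0,(2\Gamma)^{-1})$. Since $N/n\to2$, the theorem follows. ∎

## References

[1] Abadir, K.M., Distaso, W. and Giraitis, L. (2007). Nonstationarity-extended local Whittle estimation. *J. Econometrics* **141** 1353–1384.

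[2] Ben Hariz, S., Bui, D.-Q. and Esstafa, Y. (2026). Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem. arXiv:2604.00642.

[3] Brockwell, P.J. and Davis, R.A. (1991). *Time Series: Theory and Methods*, 2nd ed. New York: Springer.

[4] Chan, K.-S. and Tsai, H. (2012). Inference of seasonal long-memory aggregate time series. *Bernoulli* **18** 1448–1464.

[5] Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton: Princeton Univ. Press.

[6] Fox, R. and Taqqu, M.S. (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. *Ann. Statist.* **14** 517–532.

[7] Giraitis, L., Hidalgo, J. and Robinson, P.M. (2001). Gaussian estimation of parametric spectral density with unknown pole. *Ann. Statist.* **29** 987–1023.

[8] Giraitis, L. and Koul, H.L. (2013). On asymptotic distributions of weighted sums of periodograms. *Bernoulli* **19** 2389–2413.

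[9] Hannan, E.J. (1973). The asymptotic theory of linear time-series models. *J. Appl. Probab.* **10** 130–145.

[10] Hosoya, Y. (1996). The quasi-likelihood approach to statistical inference on multiple time-series with long-range dependence. *J. Econometrics* **73** 217–236.

[11] Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika* **12** 134–139.

[12] Phillips, P.C.B. (1999). Discrete Fourier transforms of fractional processes. Cowles Foundation Discussion Paper, Yale Univ.

[13] Robinson, P.M. (1995). Log-periodogram regression of time series with long range dependence. *Ann. Statist.* **23** 1048–1072.

[14] Robinson, P.M. (1995). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* **23** 1630–1661.

[15] Shao, X. (2010). Nonstationarity-extended Whittle estimation. *Econometric Theory* **26** 1060–1087.

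[16] Tsai, H. (2006). Quasi-maximum likelihood estimation of long-memory limiting aggregate processes. *Statist. Sinica* **16** 213–226.

[17] Tsai, H. and Chan, K.S. (2005). Temporal aggregation of stationary and nonstationary discrete-time processes. *J. Time Ser. Anal.* **26** 613–624.

[18] Velasco, C. and Robinson, P.M. (2000). Whittle pseudo-maximum likelihood estimation for nonstationary time series. *J. Amer. Statist. Assoc.* **95** 1229–1243.

[19] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.
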